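# A short proof of the convergence rate of bivariate spline estimators in spatially varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially varying coefficient models allow a regression relationship to change with location. Mu, Wang, and Wang (2018) stated an $L^2$ convergence rate for least-squares estimators of the coefficient functions based on splines over triangulations. We give a short proof that uses no concentration inequality, no local spline basis, and no equivalence between empirical and theoretical norms. It consists of one pass of the Kaczmarz iteration and one comparison with a fit that has an extra, noise-free observation. The rate is proved under their regularity conditions, with two provisos. First, the spline degree must be high enough for optimal approximation. Second, either the average number of observations per triangle exceeds a sufficiently large multiple of $\log n$, or their sampling condition holds for the regression functions. A counterexample shows that the original statement is false without a proviso of the second kind.

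**KEYWORDS:** bivariate splines, convergence rate, exchangeability, Kaczmarz iteration, spatial data, triangulation

## 1 | INTRODUCTION

When data are collected over a large region, the effect of a covariate often depends on where it is measured. Let $\mathbf U_i=(U_{i1},U_{i2})^\top$ be a location in a domain $\Omega\subset\mathbb R^2$, and let $\mathbf X_i=(1,X_{i1},\dots,X_{ip})^\top$ be the covariates observed there. The spatially varying coefficient model is

$$
Y_i=\mathbf X_i^\top\boldsymbol\beta(\mathbf U_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $\boldsymbol\beta=(\beta_0,\dots,\beta_p)^\top$ is unknown. The pairs $\mathbf Z_i=(\mathbf U_i,\mathbf X_i)$ are independent copies of $\mathbf Z=(\mathbf U,\mathbf X)$. The errors are independent of one another and of the $\mathbf Z_i$, with mean zero and variance $\sigma^2$.

Mu, Wang, and Wang (2018) estimate $\boldsymbol\beta$ by least squares, using splines over a triangulation $\Delta$ of mesh size $|\Delta|$. Their Theorem 1 asserts that, under Conditions (C1)–(C6) of Section 3,

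$$
\|\hat\beta_k-\beta_k\|_{L^2(\Omega)}=O_P\left(\frac{F_2}{F_1}|\Delta|^{\ell+1}+\frac1{\sqrt n\,|\Delta|}\right). \tag{2}
$$

Here $\ell+1$ is the smoothness of $\boldsymbol\beta$, and $F_2/F_1\ge1$ measures how unevenly the locations are spread.

The usual route to such a rate is to show that the empirical and theoretical norms are equivalent on the fitting space. Newey (1997) does this with second moments, which here requires $n|\Delta|^4\to\infty$. Finer meshes are handled by combining exponential inequalities with the local structure of splines (Huang, 2003; Huang, Wu, & Zhou, 2004; Lai & Wang, 2013). The shortest arguments known to us are those of Cohen, Davenport, and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov, and Kato (2015). They are short because they quote a matrix concentration theorem (Rudelson, 1999; Tropp, 2012) for this step, and recent work still takes that route (e.g., Biau, 2026). The proof of Mu et al. is in an online supplement that we could not consult, so our comparison is with these arguments.

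This paper removes the norm equivalence altogether. It is enough that no function in the fitting space is much larger at any one point than the root of its sum of squares over the *whole* sample. That weak property follows in a few lines from the Kaczmarz iteration. Given the property, adding one noise-free observation bounds the bias and the variance together. Markov's inequality is the only tail bound in the proof. The only quoted theorem is the deterministic approximation bound of Lai and Schumaker (1998), which enters in the last line.

Both devices have precedents. Adding an observation and using exchangeability is the method of Forster and Warmuth (2002). It was applied to truncated least squares by Mourtada, Vaškevičius, and Zhivotovskiy (2021), to ridge regression by Mourtada and Rosasco (2022), and to series regression by Yang, Kuchibhotla, and Tchetgen Tchetgen (2023). These are the closest works, and each treats an estimator that is modified to control high-leverage points. The iteration is due to Kaczmarz (1937), and its mean-square contraction to Strohmer and Vershynin (2009). Related links between contraction and quadratic lower bounds occur in adaptive identification (Anderson, 1977) and frame theory (Jorgensen, Song, & Tian, 2019). Our contribution is to combine the two devices for the unmodified least-squares estimator.

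Statement (2) cannot be proved exactly as printed, because it omits two requirements. The spline space must approximate to order $\ell+1$. Also, Conditions (C4) and (C5) control the sampled locations but not the sampled covariates, and we give an example in which (C1)–(C6) hold while the estimator diverges. We prove (2) for splines of degree $d\ge\max(\ell,3r+2)$ and smoothness $r$, under either of the two repairs in Condition (C7). The factor $F_2/F_1$ is then unnecessary.

Section 2 defines the estimator, Section 3 states the results, and Section 4 closes with some remarks. All proofs are in the Supporting Information, which follows the references.

## 2 | TRIANGULATIONS AND BIVARIATE SPLINE ESTIMATORS

### 2.1 | Triangulations

Throughout, $\Omega$ is a fixed compact polygonal domain with Lipschitz boundary, possibly with holes. A triangulation $\Delta$ divides $\Omega$ into $K$ triangles, any two of which are disjoint or meet in a common vertex or edge. It is nonrandom and may depend on $n$. We write $|\Delta|$ for the length of its longest edge and $\rho_\tau$ for the inradius of a triangle $\tau$.

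### 2.2 | Bivariate spline estimators

Fix integers $d,r\ge0$. Let $S_d^r(\Delta)$ consist of the $C^r$ functions on $\Omega$ that are polynomials of degree at most $d$ on each triangle, and put $\mathbb S=S_d^r(\Delta)^{p+1}$. The estimator $\hat{\boldsymbol\beta}$ minimizes

$$
\sum_{i=1}^n\{Y_i-\mathbf X_i^\top\mathbf s(\mathbf U_i)\}^2,\qquad \mathbf s\in\mathbb S. \tag{3}
$$

For a vector function $\mathbf s$ and $\mathbf z=(\mathbf u,\mathbf x)$, write $g_{\mathbf s}(\mathbf z)=\mathbf x^\top\mathbf s(\mathbf u)$. Then (3) is the least-squares fit of the regression function $m=g_{\boldsymbol\beta}$ from the linear space $\mathcal G=\{g_{\mathbf s}:\mathbf s\in\mathbb S\}$. The fitted function is $\hat g=g_{\hat{\boldsymbol\beta}}$, and we set $D=\dim\mathcal G$.

## 3 | ASYMPTOTIC RESULTS

For vectors, $|\cdot|$ is the Euclidean norm. For functions on $\Omega$, let $\|\mathbf s\|_{L^2(\Omega)}^2=\int_\Omega|\mathbf s|^2$, and let $\|s\|_{\infty,\tau}$ be the supremum of $|s|$ on $\tau$. For functions of $\mathbf z$, let $\|g\|^2=Eg(\mathbf Z)^2$, and let $\|g\|_\infty$ be the supremum of $|g|$ on the support of $\mathbf Z$. The approximation error is

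$$
\delta_n=\inf_{\mathbf s\in\mathbb S}\|\mathbf s-\boldsymbol\beta\|_{L^2(\Omega)}.
$$

Let $c_d$ be the least constant such that $\|s\|_{\infty,\tau}^2\le c_d\operatorname{area}(\tau)^{-1}\int_\tau s^2$ for all polynomials $s$ of degree at most $d$. It is finite because these polynomials form a finite-dimensional space. An affine change of variables shows that it is the same for every triangle.

The conditions of Mu et al. (2018), with their numbering, are as follows.

- **(C1)** The density $f$ of $\mathbf U$ satisfies $0<c_f\le f\le C_f<\infty$ on $\Omega$.
- **(C2)** $|\mathbf X|\le M$, and the eigenvalues of $\boldsymbol\Sigma(\mathbf u)=E(\mathbf X\mathbf X^\top\mid\mathbf U=\mathbf u)$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.
- **(C3)** Each $\beta_k$ lies in the Sobolev space $W^{\ell+1,\infty}(\Omega)$, where $\ell\ge1$ is an integer.
- **(C4)** Some $F_1>0$ satisfies $F_1^2\|s\|_{\infty,\tau}^2\le\sum_{\mathbf U_i\in\tau}s(\mathbf U_i)^2$ for all $s\in S_d^r(\Delta)$ and $\tau\in\Delta$.
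- **(C5)** Some $F_2$ with $F_2/F_1=O(1)$ satisfies $\sum_{\mathbf U_i\in\tau}s(\mathbf U_i)^2\le F_2^2\|s\|_{\infty,\tau}^2$ for all such $s$ and $\tau$.
- **(C6)** $|\Delta|\le\pi_0\rho_\tau$ for all $\tau\in\Delta$, with $\pi_0$ fixed.

Because the locations are random, (C4) and (C5) are understood to hold with probability tending to one. We replace them by a single condition. Put $A=c_d\pi_0^2M^2/(c_fC_1)$, and let $\mathcal E_L$ be the event that

$$
\|g\|_\infty^2\le L\sum_{i=1}^ng(\mathbf Z_i)^2\qquad\text{for all }g\in\mathcal G. \tag{4}
$$

- **(C7)** Either (a) $n|\Delta|^2\ge A\log n$ for all large $n$, or (b) $P(\mathcal E_L)\to1$ for some constant $L$.

Alternative (a) holds whenever $K=o(n/\log n)$, since $K|\Delta|^2\ge\operatorname{area}(\Omega)$.

Alternative (b) is a weak form of (C4) for the regression functions. Taking $s\equiv1$ in (C4) and (C5) gives $F_2\ge\max(1,F_1)$, so $F_1\ge F_1/F_2$ is bounded away from zero. When $p=0$, applying (C4) on the triangle where $|s|$ is largest therefore gives (b), and no repair is needed. The same reasoning gives (b) for any $p$ if (C4) is imposed on the functions in $\mathcal G$.

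**Theorem 1.** *Assume (C1)–(C3), (C6), and (C7). With probability tending to one, (3) has a unique minimizer. For each $k=0,\dots,p$, the following hold.*

*(i) For all $d$ and $r$,*

$$
\|\hat\beta_k-\beta_k\|_{L^2(\Omega)}=O_P\left(\delta_n+\frac1{\sqrt n\,|\Delta|}\right).
$$

*(ii) If $d\ge\max(\ell,3r+2)$, then*

$$
\|\hat\beta_k-\beta_k\|_{L^2(\Omega)}=O_P\left(|\Delta|^{\ell+1}+\frac1{\sqrt n\,|\Delta|}\right),
$$

*and $\hat\beta_k$ is consistent when $|\Delta|\to0$ and $n|\Delta|^2\to\infty$.*

Part (ii) implies (2), because $F_2/F_1\ge1$. For $K\asymp n^{1/(\ell+2)}$, the squared error is $O_P(n^{-(\ell+1)/(\ell+2)})$, which is the optimal rate of Stone (1982).

Part (i) shows that nothing is lost through the restriction on $d$. Every spline estimator satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L^2(\Omega)}\ge\delta_n$. Hence (2) can hold for all $k$ only if $\delta_n$ is at most of the order on its right side, and in that case part (i) proves it. For the same reason, every proof of (2) has to include an approximation bound.

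The next result explains why (C7) is there. It is not used to prove Theorem 1.

**Proposition 1.** *(i) Conditions (C1) and (C4) imply that $n|\Delta|^2\ge\frac12\operatorname{area}(\Omega)\log n$ for all large $n$.*

*(ii) There is a model with $p=1$, $r=0$, $d=\ell=4$, and $n|\Delta|^2\asymp\log n$ in which (C1)–(C6) hold and (3) has a unique minimizer with probability tending to one, but $\|\hat\beta_1-\beta_1\|_{L^2(\Omega)}\to\infty$ in probability.*

Thus the original conditions already imply (C7)(a) with a different constant. Without some strengthening of them, both the consistency claim and (2) fail.

## 4 | CONCLUDING REMARKS

The probabilistic part of the proof, Lemmas 2 and 3 below, does not involve triangles or splines. It applies to any finite-dimensional space on which $\|g\|_\infty^2\le\kappa\|g\|^2$ with $\kappa\le n/\log n$. The geometry of the triangulation serves only to compute $\kappa$ and $\delta_n$.

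The proof also permits some spatial dependence, which Mu et al. (2018) left for future work. The errors enter only through (S4). Theorem 1 therefore remains true if, given $\mathbf Z_1,\dots,\mathbf Z_n$, the error vector has mean zero and a covariance matrix whose eigenvalues are at most a fixed $\sigma^2$. Independence of the $\mathbf Z_i$ is still required.

## SUPPORTING INFORMATION

### S1 | Proof of Theorem 1

Assume (C1), (C2), and (C6), and put $\kappa=A/|\Delta|^2$. For any square-integrable $\mathbf s$ we have $\|g_{\mathbf s}\|^2=\int_\Omega\mathbf s^\top\boldsymbol\Sigma\mathbf s\,f$. Hence

$$
c_fC_1\|\mathbf s\|_{L^2(\Omega)}^2\le\|g_{\mathbf s}\|^2\le C_fC_2\|\mathbf s\|_{L^2(\Omega)}^2. \tag{S1}
$$

In particular, $\|\cdot\|$ is a norm on $\mathcal G$, and $g_{\mathbf s}$ determines $\mathbf s\in\mathbb S$.

**Lemma 1.** *Every $g\in\mathcal G$ satisfies $\|g\|_\infty^2\le\kappa\|g\|^2$.*

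*Proof.* Each triangle has area at least $\rho_\tau^2\ge|\Delta|^2/\pi_0^2$. For $\mathbf s\in\mathbb S$, $\mathbf u\in\tau$, and $|\mathbf x|\le M$, the definition of $c_d$ and (S1) give

$$
\{\mathbf x^\top\mathbf s(\mathbf u)\}^2\le M^2|\mathbf s(\mathbf u)|^2\le\frac{M^2c_d\pi_0^2}{|\Delta|^2}\int_\tau|\mathbf s|^2\le\kappa\|g_{\mathbf s}\|^2.\qquad\square
$$

**Lemma 2.** *We have $D\le\kappa$ and $P(\mathcal E_4)\ge1-4De^{-n/\kappa}$.*

*Proof.* Let $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^\top$ be an orthonormal basis of $\mathcal G$. Applying Lemma 1 to the function $\boldsymbol\phi(\mathbf z)^\top\boldsymbol\phi(\cdot)$ shows that $|\boldsymbol\phi(\mathbf z)|^2\le\kappa$ on the support of $\mathbf Z$. Thus $D=E|\boldsymbol\phi(\mathbf Z)|^2\le\kappa$. The vectors $\mathbf W_i=\boldsymbol\phi(\mathbf Z_i)/\sqrt\kappa$ are independent, with $|\mathbf W_i|\le1$ and $E\mathbf W_i\mathbf W_i^\top=\mathbf I/\kappa$.

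Starting from $\mathbf v_0=\mathbf v\in\mathbb R^D$, run the Kaczmarz iteration

$$
a_i=\mathbf W_i^\top\mathbf v_{i-1},\qquad\mathbf v_i=\mathbf v_{i-1}-a_i\mathbf W_i,\qquad i=1,\dots,n.
$$

Then $\mathbf v_n=\mathbf T\mathbf v$ for a random matrix $\mathbf T$ that does not depend on $\mathbf v$. Since $|\mathbf W_i|\le1$,

$$
|\mathbf v_i|^2\le|\mathbf v_{i-1}|^2-a_i^2. \tag{S2}
$$

First take expectations in (S2). For fixed $\mathbf v$, independence gives $Ea_i^2=E|\mathbf v_{i-1}|^2/\kappa$, so $E|\mathbf T\mathbf v|^2\le(1-1/\kappa)^n|\mathbf v|^2$. Summing over the coordinate vectors yields $E\|\mathbf T\|_F^2\le De^{-n/\kappa}$, where $\|\cdot\|_F$ is the Frobenius norm. By Markov's inequality, $\|\mathbf T\|_F\le1/2$ with probability at least $1-4De^{-n/\kappa}$.

Next sum (S2) over $i$, which gives $\sum_ia_i^2\le|\mathbf v|^2$. If $\|\mathbf T\|_F\le1/2$, then for every $\mathbf v$ the Cauchy–Schwarz inequality gives

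$$
\tfrac12|\mathbf v|^2\le\mathbf v^\top(\mathbf v-\mathbf T\mathbf v)=\sum_{i=1}^na_i\mathbf W_i^\top\mathbf v\le|\mathbf v|\Big\{\sum_{i=1}^n(\mathbf W_i^\top\mathbf v)^2\Big\}^{1/2}.
$$

For $g=\mathbf v^\top\boldsymbol\phi$, it follows that $\|g\|_\infty^2\le\kappa|\mathbf v|^2\le4\sum_ig(\mathbf Z_i)^2$. $\square$

**Lemma 3.** *For any $L>0$, the fit $\hat g$ is unique on $\mathcal E_L$, and*

$$
E\big[\mathbf 1_{\mathcal E_L}\|\hat g-m\|^2\big]\le(1+L)^2\Big\{\inf_{g\in\mathcal G}\|g-m\|^2+\frac{\sigma^2D}{n+1}\Big\}.
$$

*Proof.* Two minimizers agree at every $\mathbf Z_i$, so (4) gives uniqueness.

Draw $\mathbf Z_0$ from the law of $\mathbf Z$, independently of the data, and give it the noise-free response $Y_0=m(\mathbf Z_0)$. Let $\tilde g$ be a least-squares fit from $\mathcal G$ to all $n+1$ observations. Put $R=Y_0-\tilde g(\mathbf Z_0)$ and $h=\tilde g-\hat g\in\mathcal G$. The residuals of each fit are orthogonal to $h$ on that fit's sample:

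$$
\sum_{i=1}^n\{Y_i-\hat g(\mathbf Z_i)\}h(\mathbf Z_i)=0,\qquad
\sum_{i=1}^n\{Y_i-\tilde g(\mathbf Z_i)\}h(\mathbf Z_i)+Rh(\mathbf Z_0)=0.
$$

Subtracting gives $\sum_{i=1}^nh(\mathbf Z_i)^2=Rh(\mathbf Z_0)$. On $\mathcal E_L$ we therefore have $h(\mathbf Z_0)^2\le LRh(\mathbf Z_0)$, so $|h(\mathbf Z_0)|\le L|R|$. Now $m(\mathbf Z_0)-\hat g(\mathbf Z_0)=R+h(\mathbf Z_0)$, and $\mathbf Z_0$ is independent of the data. Hence

$$
E\big[\mathbf 1_{\mathcal E_L}\|\hat g-m\|^2\big]=E\big[\mathbf 1_{\mathcal E_L}\{R+h(\mathbf Z_0)\}^2\big]\le(1+L)^2ER^2. \tag{S3}
$$

Let $\boldsymbol\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(g(\mathbf Z_i))_{i=0}^n:g\in\mathcal G\}$. Put $\mathbf e=(\mathbf I-\boldsymbol\Pi)(m(\mathbf Z_i))_{i=0}^n$. Then $R=e_0-\sum_{i=1}^n\Pi_{0i}\epsilon_i$. Since $\sum_{i=0}^n\Pi_{0i}^2=\Pi_{00}$,

$$
E(R^2\mid\mathbf Z_0,\dots,\mathbf Z_n)\le e_0^2+\sigma^2\Pi_{00}. \tag{S4}
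$$

Permuting the $\mathbf Z_i$ permutes the entries of $\mathbf e$ and the diagonal of $\boldsymbol\Pi$. The expectation of the right side of (S4) is thus unchanged when the index $0$ is replaced by any other. Averaging over the indices gives

$$
ER^2\le\frac{E|\mathbf e|^2+\sigma^2E\operatorname{tr}\boldsymbol\Pi}{n+1}.
$$

Finally, $\operatorname{tr}\boldsymbol\Pi\le D$, and $|\mathbf e|^2\le\sum_{i=0}^n\{m(\mathbf Z_i)-g(\mathbf Z_i)\}^2$ for each fixed $g\in\mathcal G$. So $ER^2\le\|g-m\|^2+\sigma^2D/(n+1)$, and (S3) completes the proof. $\square$

*Proof of Theorem 1.* Under (C7)(a) we have $\kappa\le n/\log n$, and Lemma 2 gives $P(\mathcal E_4)\ge1-4/\log n$. So in either case of (C7), $P(\mathcal E_L)\to1$ for a constant $L$. On this event $\hat{\boldsymbol\beta}$ is unique. Lemma 3, (S1), and $D\le\kappa$ give

$$
E\big[\mathbf 1_{\mathcal E_L}\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_{L^2(\Omega)}^2\big]\le\frac{(1+L)^2}{c_fC_1}\Big(C_fC_2\,\delta_n^2+\frac{\sigma^2A}{n|\Delta|^2}\Big).
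$$

Part (i) follows from Markov's inequality.

For part (ii), we use the following theorem of Lai and Schumaker (1998, Theorem 1.1; see also 2007, Chapter 10).

> If $d\ge3r+2$ and $0\le\ell\le d$, then for every $\psi\in W^{\ell+1,\infty}(\Omega)$ there is an $s\in S_d^r(\Delta)$ with $\sup_\Omega|\psi-s|\le C|\Delta|^{\ell+1}\max_{|\alpha|=\ell+1}\|\partial^\alpha\psi\|_{L^\infty(\Omega)}$. The constant $C$ depends only on $d$, $\Omega$, and a lower bound for the angles of $\Delta$.

Condition (C6) bounds the angles from below, so (C3) gives $\delta_n=O(|\Delta|^{\ell+1})$. $\square$

### S2 | Proof of Proposition 1

Both parts use a standard occupancy fact. Suppose that each of $n$ independent trials lands in cell $j$ with probability $p_j$, for $j=1,\dots,K$, and is otherwise discarded. Let $\sum_jp_j=q$ be fixed in $(0,1]$. *If $qn/K\le\{1/2+o(1)\}\log n$, then some cell is empty with probability tending to one.*

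To see this, let $N$ count the empty cells. The hypothesis forces $K\ge n^{1-o(1)}$, so by convexity

$$
EN=\sum_j(1-p_j)^n\ge K(1-q/K)^n\ge n^{1/2-o(1)}.
$$

Since $1-p_j-p_{j'}\le(1-p_j)(1-p_{j'})$, the events that two different cells are empty have nonpositive covariance. Thus $\operatorname{Var}N\le EN$, and $P(N=0)\le1/EN\to0$.

*Part (i).* Condition (C4) with $s\equiv1$ requires an observation in every triangle. By the occupancy fact with $q=1$, the inequality $n/K\le\frac12\log n$ cannot hold along any subsequence. The claim follows from $K|\Delta|^2\ge\operatorname{area}(\Omega)$.

*Part (ii).* Let $\mathbf U$ be uniform on $[0,1]^2$. Divide this square into $J^2$ equal squares and cut each along a diagonal. Take $J=\lfloor\{n/(2B\log n)\}^{1/2}\rfloor$, with a constant $B\ge1$ to be chosen. Then (C1) and (C6) hold. The mean count per triangle, $\mu=n/K$, satisfies $\mu\ge B\log n$, $\mu\sim B\log n$, and $n|\Delta|^2=4\mu$.

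*Conditions (C4) and (C5).* On a triangle $\tau$, let $\psi_1,\dots,\psi_{15}$ be a basis of the polynomials of degree at most $4$, orthonormal for the uniform distribution on $\tau$. The variables $\psi_j(\mathbf U_i)\psi_{j'}(\mathbf U_i)\mathbf 1\{\mathbf U_i\in\tau\}$ are bounded by $c_4$ and have variance at most $c_4/K$. By the scalar Bernstein inequality, their sum over $i$ differs from its mean $\mu\mathbf 1\{j=j'\}$ by more than $\mu/30$ with probability at most $2e^{-c\mu}$. Here $c>0$ is an absolute constant.

Choose $B=\max(1,3/c)$. Outside an event of probability $O(n^{-2})$, all $K$ of the resulting $15\times15$ matrices then have their eigenvalues in $[\mu/2,3\mu/2]$. Consequently, for all $s\in S_4^0(\Delta)$ and all $\tau$,

$$
\frac{\mu}{2c_4}\|s\|_{\infty,\tau}^2\le\sum_{\mathbf U_i\in\tau}s(\mathbf U_i)^2\le\frac{3\mu}2\|s\|_{\infty,\tau}^2.
$$

This gives (C4) and (C5). Taking $s\equiv1$ shows that each triangle contains between $\mu/(2c_4)$ and $3\mu/2$ observations.

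*The covariate.* Set $q=1/(2B)$ and $X_{i1}=\exp(U_{i1})+\xi_i$. The $\xi_i$ are independent of one another and of the locations. Each is zero with probability $1-q$ and is otherwise uniform on $(0,1)$. The matrix $\boldsymbol\Sigma(\mathbf u)$ has bounded trace and determinant $\operatorname{Var}(\xi_1)>0$, so (C2) holds. Take $\boldsymbol\beta\equiv\mathbf 0$, which satisfies (C3), and standard normal errors.

*Uniqueness.* Condition on the triangle of each observation and on the set $\{i:\xi_i\ne0\}$. In a triangle with at least 30 observations, use the first 30 to form the square matrix with rows $(\psi_j(\mathbf U_i),X_{i1}\psi_j(\mathbf U_i))_{j\le15}$. Its determinant is an entire function of their locations and nonzero $\xi_i$, and these variables have a joint density.

This function is not identically zero. Indeed, setting all $\xi_i=0$ gives an evaluation determinant of the 30 linearly independent functions $\psi_j$ and $e^{u_1}\psi_j$. The determinant is therefore nonzero almost surely. Every triangle has at least 30 observations with probability tending to one, and then (3) has a unique minimizer.

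*Divergence.* We have $q\mu\sim\frac12\log n$. By the occupancy fact, with probability tending to one there is a triangle in which all observations have $\xi_i=0$. Condition on a design with this property and those above, and let $\tau$ be such a triangle.

Let $b$ be the product of the barycentric coordinates on $\tau$, extended by zero. Then $\|b\|_{L^2(\Omega)}\asymp|\Delta|$. Let $t$ be the linear Taylor polynomial of $e^{u_1}$ at a vertex of $\tau$. The pair $\mathbf s=(-tb,b)^\top$ belongs to $\mathbb S$, and

$$
y_i:=\mathbf X_i^\top\mathbf s(\mathbf U_i)=\{e^{U_{i1}}-t(\mathbf U_i)\}b(\mathbf U_i),\qquad\sum_iy_i^2=O(\mu|\Delta|^4).
$$

The estimator is linear in the responses, so

$$
\frac{\int_\Omega\hat\beta_1b}{\|b\|_{L^2(\Omega)}}=\sum_iw_iY_i,
$$

with weights that depend only on the design. If the responses were $y_i$, the estimator would equal $\mathbf s$. Hence $\sum_iw_iy_i=\|b\|_{L^2(\Omega)}$. By the Cauchy–Schwarz inequality, for an absolute constant $c'>0$,

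$$
\sum_iw_i^2\ge\frac{c'}{\mu|\Delta|^2}=\frac{c'n}{4\mu^2}\to\infty.
$$

The actual responses are the errors. So $\|\hat\beta_1-\beta_1\|_{L^2(\Omega)}\ge|\sum_iw_i\epsilon_i|$, and the sum is conditionally normal with variance $\sum_iw_i^2$. The estimation error therefore tends to infinity in probability, whereas the rate in (2) tends to zero. $\square$
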